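\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\bias}{\mathsf{bias}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\PSA}{\mathcal{P}_{\mathrm{SA}}}
\renewcommand{\hat}{\widehat}
\newcommand{\pone}{\hat{\psi}_{1,n}}
\newcommand{\ptwo}{\hat{\psi}_{2,n}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Asymptotic Inadmissibility of Double Machine
Learning Estimators Under Structure-Agnostic Models}
\author{Claude}
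\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LMR26} showed that, for functionals in the monotone bias class, the
Double Machine Learning (DML) estimator is uniformly asymptotically
inadmissible under structure-agnostic models. For three quadratic functionals
they obtain domination by a second-order estimator, through three separate
computations of its variance. We derive these results from the triangle
inequality in $L^2$. The general theorem follows by shifting the DML estimator
by a constant, and needs no condition on the nuisance convergence rates.
Domination by the second-order estimators follows from one argument common to
the three functionals: the standard deviation of the correction is uniformly
negligible relative to the root mean squared error of the DML estimator. The
covariance between the two is never computed. The argument also determines the
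relative change in mean squared error up to a uniformly vanishing remainder,
and shows exactly when the gain stays bounded away from zero.
\end{abstract}

\noindent\textbf{Keywords:} (In)admissibility, Structure-Agnostic Models,
Higher-Order Influence Functions

\section{Introduction}\label{sec:intro}

Many quantities studied in epidemiology and economics are real-valued
functionals $\psi$ of a law in a model $\calP$ with an infinite-dimensional
nuisance parameter $\theta\in\Theta$. The usual estimator is the Double Machine
Learning (DML) estimator $\pone$ \citep{CCD18}, which corrects a plug-in
estimate by a first-order influence function evaluated at an initial estimate
$\hat\theta$. To analyze it without smoothness or sparsity assumptions,
\citet{BKW23} hold $\hat\theta$ fixed and work in the \emph{structure-agnostic}
(SA) model
\[
\PSA\equiv\PSA(\hat\theta,r_n):=\{\mathbb P\in\calP:
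\|\theta_j-\hat\theta_j\|^2\le r_{n,j},\ j=1,\dots,J\}.
\]
They prove that $\pone$ attains the minimax rate in this model for several
functionals.

\citet{LMR26}, henceforth LMR, showed that $\pone$ can nevertheless be
asymptotically inadmissible. Their main result, Theorem~0, covers the
\emph{monotone bias class}. Their Theorems~1, 2 and~4 specialize it to three
quadratic functionals, for which the dominating estimators come from
higher-order influence functions \citep{RLTV08,LMNR17}. Most of the work lies
in their Appendix~C, which expands, for each example, the variance of the
second-order correction and its covariance with $\pone$.

\subsection*{Our Contribution}

We give shorter proofs of the general theorem (Theorem~\ref{thm:general}) and of
its three specializations (all through Theorem~\ref{thm:second}). No result of
LMR is used. We first recall their definitions. At a given law, write
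\[
b:=\bias(\pone),\qquad R^2:=\mse(\pone)=b^2+\var(\pone),\qquad
\Delta_n(T):=\frac{\mse(T)-R^2}{R^2}.
\]

\begin{definition}\label{def:adm}
The estimator $\pone$ is \emph{uniformly asymptotically inadmissible} if some
sequence of estimators $T_n$ satisfies
\[
\text{(i) }\ \limsup_{n\to\infty}\,\sup_{\PSA}\Delta_n(T_n)\le0,
\qquad
\text{(ii) }\ \inf_{\PSA}\Delta_n(T_n)<0\ \text{ for all large }n.
\]
\end{definition}

\begin{definition}\label{def:mbc}
The functional $\psi$ is in the \emph{monotone bias class} if there are
estimators $\ptwo$, constants $v,C'>0$ and a sequence $k=o(n)$ such that, for
all large $n$ and all laws in $\PSA$:
\begin{enumerate}
\item[(1)] $|\bias(\ptwo)|\le|b|$, with strict inequality at some law;
\item[(2)] $\var(\pone)\ge v/n$ and
$\var(\ptwo)-\var(\pone)\le C'(|b|^{1/2}/n+k/n^2)$.
\end{enumerate}
\end{definition}

The constants are uniform over the model, as the proof in LMR requires. LMR also
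bound $|b|$ in terms of $r_n$ and ask that $\var(\pone)=v/n$. Relaxing these two
requirements only enlarges the class.

\setcounter{theorem}{-1}
\begin{theorem}\label{thm:general}
Let $\psi$ be in the monotone bias class.
\begin{enumerate}
\item[(a)] Whatever $r_n$ is, some estimator satisfies (i) and (ii). Thus
$\pone$ is uniformly asymptotically inadmissible.
\item[(b)] The estimator $\ptwo$ of Definition~\ref{def:mbc} satisfies (i). It
satisfies (ii) if, for some $c>0$ and all large $n$, the model contains a law
with $\bias(\ptwo)=0$ and $b^2\ge c\,\var(\pone)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is Theorem~0 of LMR, without its condition $\prod_j r_{n,j}\ge C/n$.
Part (b) concerns the estimator used in their proof, and follows their
bias--variance decomposition. They assert that the law in (b) exists when
$\prod_j r_{n,j}\ge C/n$. This does not follow from Definition~\ref{def:mbc},
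under which (ii) can fail for a given $\ptwo$ (Appendix~\ref{app:hyp}), so we
state it as a hypothesis.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) By (1), $\pone$ has bias $b_0\ne0$ at some law. Let $t_n$ have the sign of
$b_0$, with $|t_n|=\min(|b_0|,1/n)$, and put $T_n:=\pone-t_n$. At that law $T_n$
has the same variance as $\pone$ and a smaller absolute bias, which is (ii). At
every law, the triangle inequality and $R^2\ge v/n$ give
\[
\mse(T_n)^{1/2}\le R+1/n\le R\,\{1+(nv)^{-1/2}\},
\]
which is (i).

(b) Using $|b|\le R$ and $R^2\ge v/n$ in (2),
\[
\Delta_n(\ptwo)\le\frac{\bias(\ptwo)^2-b^2}{R^2}
+C'\Big(\frac{1}{v^{3/4}n^{1/4}}+\frac{k}{nv}\Big).
\]
The second term tends to zero. The first is nonpositive at every law, and is at
most $-c/(1+c)$ at the stated one.
\end{proof}

The shift in (a) favors one chosen law, in the spirit of Hodges' superefficient
estimator \citep{LeCam53}. It suffices because Definition~\ref{def:adm} lets the
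gain vanish as $n$ grows. The statistically important claim is that the
second-order estimators dominate $\pone$, with a gain that does not vanish. We
prove this directly, without checking Definition~\ref{def:mbc}.

The three examples of LMR have the following common form, as we verify in
Sections~\ref{sec:gsm}--\ref{sec:ecv}. The nuisance lies in a Hilbert space, the
SA model is $\{\mathbb P\in\calP:B\le r_n\}$ with $B:=\|\theta-\hat\theta\|^2$,
and $b=sB$ for a known sign $s$. The rate condition of LMR then reads
$r_n^2\ge C/n$. The second-order estimator is
\begin{equation}\label{eq:U}
\ptwo=\pone-sU,\qquad U:=\frac{1}{N(N-1)}\sum_{i\ne j}Z_i^\top Z_j,
\end{equation}
where $Z_1,\dots,Z_N$, $N\ge2$, are i.i.d.\ vectors in $\mathbb R^k$. Their mean
$\mu$ and covariance matrix $\Gamma$ satisfy
\begin{equation}\label{eq:Z}
\tfrac12\|\Pi(\theta-\hat\theta)\|^2\le\|\mu\|^2\le
\tfrac32\|\Pi(\theta-\hat\theta)\|^2,
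\qquad \|\Gamma\|_{\op}\le\lambda N/n,
\end{equation}
where $\lambda$ is a constant and $\Pi$ is the orthogonal projection onto the
span of a dictionary of size $k$.

We keep the requirement $\var(\pone)=v/n$ of LMR in the following weaker form.

\begin{assumption}\label{as:var}
There are constants $v,V>0$ such that $R^2\ge v/n$ and $\var(\pone)\le V/n$
throughout $\PSA$.
\end{assumption}

We say that the model \emph{has witnesses} if, for some $c>0$ and all large $n$,
it contains a law with
\begin{equation}\label{eq:witness}
nB^2\ge c\qquad\text{and}\qquad\|\Pi(\theta-\hat\theta)\|^2\ge cB.
\end{equation}
At such a law the bias is at least of the order of the standard error, and the
dictionary captures a fixed share of it.

\begin{theorem}\label{thm:second}
In the setting of \eqref{eq:U} and \eqref{eq:Z}, let Assumption~\ref{as:var}
hold and let $k=o(n)$. Then, for every $r_n$ and uniformly over $\PSA$,
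\begin{equation}\label{eq:main}
\Delta_n(\ptwo)=-g+O\big(n^{-1/4}+\sqrt{k/n}\big),
\qquad\text{where}\quad g:=\frac{b^2-\bias(\ptwo)^2}{R^2}\in[0,1].
\end{equation}
In particular, $\ptwo$ satisfies (i). It satisfies (ii) in the stronger form
\begin{equation}\label{eq:gain}
\limsup_{n\to\infty}\,\inf_{\PSA}\Delta_n(\ptwo)<0
\end{equation}
if and only if the model has witnesses.
\end{theorem}

\begin{proof}
Put $m:=\E U=\|\mu\|^2$. By \eqref{eq:Z}, $m\le\frac32B\le\frac32R$. Since
$\bias(\ptwo)=s(B-m)$, we have $g=m(2B-m)/R^2\in[0,1]$.

With $W_i:=Z_i-\mu$,
\[
U-m=\frac2N\sum_i\mu^\top W_i+\frac{2}{N(N-1)}\sum_{i<j}W_i^\top W_j.
\]
The summands are centered and uncorrelated, because in the product of two
distinct summands some $W_i$ occurs exactly once. Hence
\begin{equation}\label{eq:varU}
\var(U)=\frac{4\mu^\top\Gamma\mu}{N}+\frac{2\Tr(\Gamma^2)}{N(N-1)}
\le\frac{6\lambda R}{n}+\frac{4\lambda^2k}{n^2}\le\rho_n^2R^2,
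\qquad
\rho_n^2:=\frac{6\lambda}{\sqrt{nv}}+\frac{4\lambda^2k}{nv},
\end{equation}
where the last inequality uses $R^2\ge v/n$.

Now compare $\ptwo$ with $\pone-sm$. The latter has the bias of $\ptwo$ and the
variance of $\pone$, so its root mean squared error is $R\sqrt{1-g}$. The $L^2$
distance between the two is $\var(U)^{1/2}\le\rho_nR$. The triangle inequality,
divided by $R$, gives
\[
\Big|\sqrt{1+\Delta_n(\ptwo)}-\sqrt{1-g}\,\Big|\le\rho_n .
\]
Thus $|\Delta_n(\ptwo)+g|\le2\rho_n+\rho_n^2$, which is \eqref{eq:main}.

It follows that \eqref{eq:gain} holds exactly when $g$ stays away from zero
along some sequence of laws. If $B=0$ then $g=0$. Otherwise, by \eqref{eq:Z} and
$B/2\le2B-m\le2B$, the number $g$ lies between $1/4$ and $3$ times the product
\[
\frac{\|\Pi(\theta-\hat\theta)\|^2}{B}\cdot\frac{B^2}{R^2}.
\]
Both factors are at most $1$, and the second lies between $nB^2/(nB^2+V)$ and
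$nB^2/v$. So the product stays away from zero exactly when \eqref{eq:witness}
holds for some $c>0$.
\end{proof}

Witnesses are easy to find. Case (a) of the next lemma is the law that LMR use
in each example and take to lie in the model. Case (b) covers situations in
which constraints such as positivity exclude that law.

\begin{lemma}\label{lem:witness}
Let $r_n^2\ge C/n$ for some $C>0$. The model has witnesses in either of the
following cases.
\begin{enumerate}
\item[(a)] For all large $n$, $\hat\theta+r_n^{1/2}u\in\Theta$ for some unit
vector $u$ in the range of $\Pi$.
\item[(b)] $\Theta$ is convex and contains $\hat\theta$, $\|\hat\theta\|$ is
bounded, and $\liminf_n\|\Pi(\theta'-\theta'')\|>0$ for some fixed
$\theta',\theta''\in\Theta$.
\end{enumerate}
\end{lemma}

\begin{remark}\label{rem:minimax}
The remaining clauses of Theorems~1, 2 and~4 of LMR follow at once. By (i), the
maximal risk of $\ptwo$ is at most $1+o(1)$ times that of $\pone$, so $\ptwo$
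attains the minimax rate whenever $\pone$ does. Their \emph{assumption-lean}
model is the SA model with $r_n$ equal to a positive constant, for which
$r_n^2\ge C/n$ is automatic.
\end{remark}

\begin{remark}
The equality in \eqref{eq:varU} is the variance formula of \citet{Hoeffding48};
see \citet{Laurent96} and \citet{CQ10} for its use with inner-product kernels.
That a correction with $k=o(n)$ reduces bias at little cost in variance already
underlies \citet{LMR20}. More recently, \citet{CS26} and \citet{ET26} have
analyzed the bias and variance of general pairwise corrections. Our
simplification is to measure the noise of the correction against $R$. The part
of $\var(U)$ that grows with the nuisance error is then absorbed by the bias of
$\pone$, and nothing about the joint law of $\pone$ and $U$ is needed.
\end{remark}

\section*{Notation and Organization}

Constants depend neither on $n$ nor on the law. The initial estimates, the
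dictionary and $k\ge1$ are nonrandom and may depend on $n$. We write $\|\cdot\|$
for the Euclidean, $\ell^2$ or $L^2([0,1]^d)$ norm, and $\|\cdot\|_{\op}$ for
the operator norm. The dictionary $\bar\phi_k=(\phi_1,\dots,\phi_k)^\top$ is
orthonormal in $L^2([0,1]^d)$. We call it \emph{complete} if $\Pi h\to h$ for
every $h$ as $n\to\infty$. A complete dictionary meets the last condition of
Lemma~\ref{lem:witness}(b) for any $\theta'\ne\theta''$.

Sections~\ref{sec:gsm}--\ref{sec:ecv} identify $Z_i$ and check \eqref{eq:Z} in
the three examples. Section~\ref{sec:end} concludes. Appendix~\ref{app:witness}
proves Lemma~\ref{lem:witness}. Appendix~\ref{app:hyp}, which no proof uses,
discusses the hypotheses.

\section{Quadratic Functional in the Gaussian Sequence Model}\label{sec:gsm}

We observe independent $Y_j\sim\mathrm N(\theta_j,1/n)$, $j\ge1$, with
$\theta\in\Theta=\ell^2$, and estimate $\psi=\|\theta\|^2$. The DML estimator
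$\pone=2\langle Y,\hat\theta\rangle-\|\hat\theta\|^2$ has bias $-B$ and variance
$4\|\hat\theta\|^2/n$. So Assumption~\ref{as:var} says that $\|\hat\theta\|$ is
bounded away from $0$ and $\infty$.

Let $\xi_1,\dots,\xi_k$ be i.i.d.\ $\mathrm N(0,1/n)$ and independent of $Y$.
The second-order estimator of LMR, which they take from \citet{RV06}, is
$\ptwo=\pone+Z_1^\top Z_2$, where
\[
Z_1:=(Y_j+\xi_j-\hat\theta_j)_{j\le k},\qquad
Z_2:=(Y_j-\xi_j-\hat\theta_j)_{j\le k}.
\]

\begin{theorem}\label{thm:gsm}
Under Assumption~\ref{as:var} and with $k=o(n)$, $\ptwo$ satisfies (i) for every
$r_n$. If $r_n^2\ge C/n$, it also satisfies \eqref{eq:gain}, and hence (ii).
\end{theorem}

\begin{proof}
The vectors $Z_1,Z_2$ are jointly Gaussian and uncorrelated, hence independent.
Each has mean $(\theta_j-\hat\theta_j)_{j\le k}$ and covariance
$(2/n)\mathrm I$. So \eqref{eq:Z} holds with $N=2$, $\lambda=1$ and $\Pi$ the
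projection onto the first $k$ coordinates. Apply Theorem~\ref{thm:second} and
Lemma~\ref{lem:witness}(a).
\end{proof}

\section{Quadratic Density Integral Functional}\label{sec:quad}

Let $\Theta$ be the set of densities on $[0,1]^d$ bounded by a constant $M>1$.
We observe i.i.d.\ $X_1,\dots,X_n$ with density $\theta=f\in\Theta$, and
estimate $\psi=\int f^2$. Given $\hat f$ with $|\hat f|\le M$, the DML estimator
$\pone=\frac2n\sum_i\hat f(X_i)-\int\hat f^2$ has bias
$-\|f-\hat f\|^2=-B$. The second-order estimator of LMR is $\ptwo=\pone+U$, with
$N=n$ and
\[
Z_i:=\bar\phi_k(X_i)-\int\bar\phi_k\hat f .
\]

\begin{theorem}\label{thm:quad}
Under Assumption~\ref{as:var} and with $k=o(n)$, $\ptwo$ satisfies (i) for every
$r_n$. If $r_n^2\ge C/n$, it also satisfies \eqref{eq:gain}, and hence (ii), in
either case of Lemma~\ref{lem:witness}.
\end{theorem}

\begin{proof}
Here $\mu=\int\bar\phi_k(f-\hat f)$, so $\|\mu\|=\|\Pi(f-\hat f)\|$. For a unit
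vector $u$, we have $u^\top\Gamma u\le\int(u^\top\bar\phi_k)^2f\le M$. So
\eqref{eq:Z} holds with $\lambda=M$, and Theorem~\ref{thm:second} applies.
\end{proof}

Since $\Theta$ is convex, case (b) of Lemma~\ref{lem:witness} holds whenever
$\hat f$ is a density and the dictionary is complete. The assumption of LMR on
the spectrum of the Gram matrix is not needed.

\section{Expected Conditional Variance}\label{sec:ecv}

We observe i.i.d.\ pairs $(X_i,A_i)$, $i\le n$, with $X$ uniform on $[0,1]^d$ as
in LMR. The nuisance is $\theta=a:=\E(A\mid X=\cdot)$ and the target is
$\psi=\E\{A-a(X)\}^2$. The DML estimator
$\pone=\frac1n\sum_i\{A_i-\hat a(X_i)\}^2$ has bias $+\|a-\hat a\|^2=B$. The
correction must therefore be subtracted, as in \citet{LMR20}; LMR print both the
bias and the correction with the opposite sign.

The Gram matrix of $\bar\phi_k$ is $\mathrm I$. Let $\hat\Sigma$ be a symmetric
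estimate of it, treated as fixed, with
$\|\hat\Sigma^{-1}-\mathrm I\|_{\op}\le1/2$. Assumption~2 of LMR implies this
bound for large $n$. The second-order estimator is $\ptwo=\pone-U$, with $N=n$
and
\[
Z_i:=\hat\Sigma^{-1/2}\bar\phi_k(X_i)\{A_i-\hat a(X_i)\}.
\]
We assume that
$\Sigma_{a,a}:=\E[\{A-\hat a(X)\}^2\bar\phi_k(X)\bar\phi_k(X)^\top]$ has
operator norm at most a constant $M$ over the model. This is implicit in the
variance bounds of LMR, and holds if $\E[\{A-\hat a(X)\}^2\mid X]\le M$.

\begin{theorem}\label{thm:ecv}
Under Assumption~\ref{as:var} and with $k=o(n)$, $\ptwo$ satisfies (i) for every
$r_n$. If $r_n^2\ge C/n$, it also satisfies \eqref{eq:gain}, and hence (ii), in
either case of Lemma~\ref{lem:witness}.
\end{theorem}

\begin{proof}
With $\alpha:=\int\bar\phi_k(a-\hat a)$, we have $\|\alpha\|=\|\Pi(a-\hat a)\|$
and $\|\mu\|^2=\alpha^\top\hat\Sigma^{-1}\alpha$. Also
$\Gamma\preceq\hat\Sigma^{-1/2}\Sigma_{a,a}\hat\Sigma^{-1/2}\preceq
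M\hat\Sigma^{-1}$. The eigenvalues of $\hat\Sigma^{-1}$ lie in $[1/2,3/2]$. So
\eqref{eq:Z} holds with $\lambda=3M/2$, and Theorem~\ref{thm:second} applies.
\end{proof}

For binary $A$, for instance, $\Theta=\{a:0\le a\le1\}$ is convex. Case (b) of
Lemma~\ref{lem:witness} then holds whenever $0\le\hat a\le1$ and the dictionary
is complete.

\section{Concluding Remarks}\label{sec:end}

The proofs separate two statements. Inadmissibility in the sense of
Definition~\ref{def:adm} requires only a nonzero bias at one law and a mean
squared error of order at least $1/n$ at all laws. The second-order estimators
achieve more: without knowledge of $r_n$, they reduce the mean squared error by
the squared bias that they remove, up to a uniformly vanishing fraction of
$R^2$.

Our argument uses the quadratic form of the bias through the inequality
$\|\mu\|^2\le\frac32|b|$. This one inequality makes the gain nonnegative and the
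noise negligible. It has no analogue for the expected conditional covariance,
whose bias is an inner product of two nuisance errors and can vanish while both
are large. Accordingly, LMR claim no domination for that functional.

\appendix

\section{Proof of Lemma~\ref{lem:witness}}\label{app:witness}

\begin{proof}
(a) At $\theta=\hat\theta+r_n^{1/2}u$ we have
$\|\Pi(\theta-\hat\theta)\|^2=B=r_n$ and $nB^2\ge C$.

(b) For some $\gamma>0$ and all large $n$,
$\|\Pi(\theta'-\theta'')\|\ge2\gamma$. So one of the two points, say $\theta^*$,
satisfies $\|\Pi(\theta^*-\hat\theta)\|\ge\gamma$. Also
$\|\theta^*-\hat\theta\|\le D$ for a constant $D$. The segment from $\hat\theta$
to $\theta^*$ lies in $\Theta$. Along it,
$\|\Pi(\theta-\hat\theta)\|^2\ge(\gamma/D)^2B$, and $B$ takes every value in
$[0,\gamma^2]$. The point with $B=\min(r_n,\gamma^2)$ gives a law in $\PSA$ with
$nB^2\ge\min(C,\gamma^4)$.
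\end{proof}

\section{Discussion on the Hypotheses}\label{app:hyp}

\paragraph{The hypothesis in Theorem~\ref{thm:general}(b) cannot be omitted.}
In Section~\ref{sec:gsm} take $\|\hat\theta\|=1$, $r_n=1$ and $k=1$. Let
$T_n:=\pone+n^{-3}U+\zeta/n$, where $\zeta$ is an independent standard normal
variable. Its bias is $-B+n^{-3}(\theta_1-\hat\theta_1)^2$, so it satisfies
Definition~\ref{def:mbc}(1). Both $\pone-\psi$ and $U$ are bounded in $L^2$ over
the model. Hence $\var(T_n)-\var(\pone)$ and $\mse(T_n)-R^2$ both equal
$n^{-2}+O(n^{-3})$, uniformly. So $T_n$ qualifies as $\ptwo$ in
Definition~\ref{def:mbc}, also in the form given by LMR. Yet $\Delta_n(T_n)>0$
at every law for large $n$.

\paragraph{The lower bound in Assumption~\ref{as:var} cannot be omitted.}
In Section~\ref{sec:quad} take $\hat f\equiv1$ and a dictionary containing a
nonconstant function. Then $\pone\equiv1$ and $R=B$. Fix $n$ and let $f\to1$
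uniformly, with $f\ne1$. Then $R\to0$, while $\var(\ptwo)=\var(U)$ has a
positive limit by the equality in \eqref{eq:varU}. So
$\sup_{\PSA}\Delta_n(\ptwo)=\infty$.

\paragraph{Assumption~\ref{as:var} can be checked at the initial estimate.}
Suppose $\hat\theta\in\Theta$, either in Section~\ref{sec:quad} or in
Section~\ref{sec:ecv} with binary $A$. Then $\pone$ is the sample mean of a
bounded function whose first two moments are Lipschitz in $\theta$. So
$n\,\var(\pone)$ is bounded and Lipschitz in $\theta$. Suppose it is at least a
constant $\tau>0$ at $\theta=\hat\theta$. Then at each law either
$n\,\var(\pone)\ge\tau/2$ or $B$ exceeds a positive constant, and in both cases
$nR^2$ is bounded away from zero.

\paragraph{Some condition on the dictionary is needed for (ii).}
In Section~\ref{sec:quad}, if $\hat f$ is a density, $k=1$ and $\phi_1\equiv1$,
then $U\equiv0$ and $\ptwo=\pone$.

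\end{document}
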